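\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}
\title{The entropy power inequality\\ and the second output of a beam splitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two independent bosonic signals meet at a beam splitter, the entropy of one output is at least a weighted mean of the input entropies. This is the quantum entropy power inequality of K\"onig and Smith, and it makes no use of the other output. We ask whether a fixed positive multiple of the mutual information between the two outputs can be added to the bound, for any number of modes and all independent inputs of finite energy. We show that this is possible if and only if the transmissivity $\lambda$ is rational. For $\lambda=p/q$ in lowest terms and bounded away from $0$ and $1$, the best multiple is of order $1/\log q$. For $\lambda=1/2$ it is at least $1/5$. For irrational $\lambda$, one-mode mixtures of coherent states make the mutual information diverge while the deficit in the inequality stays bounded. For a fixed number of modes, such a divergence is at most logarithmic in the energy, and this rate is attained for almost every $\lambda$. The main tool is an inequality for sums of dilates which is exact for Gaussian states of equal covariance.
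\end{abstract}
\tableofcontents

\section{Introduction}
\subsection{The classical sum-difference inequality: formulation}
Let $X$ and $Y$ be independent random vectors in $\R^n$ with finite variances and finite differential entropies. By the entropy power inequality (EPI) of Shannon and Stam, the two deficits
\begin{align*}
\delta_\pm=H\Big(\frac{X\pm Y}{\sqrt2}\Big)-\frac{H(X)+H(Y)}{2}
\end{align*}
are nonnegative. Their sum is the mutual information between $X+Y$ and $X-Y$. Any bound on $\delta_-$ in terms of $\delta_+$ therefore says that the sum and the difference cannot be strongly correlated unless the EPI is far from tight.

Such a bound is provided by the sum-difference inequality. It is due to Kontoyiannis and Madiman~\cite{KM} for differential entropy (see~\cite{Tao} for the discrete case), and in our notation it reads
\begin{align}
\delta_-\le 3\delta_++n\log 2\ .\label{eq:KM}
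\end{align}
Other coefficients are covered by inequalities for sums of dilates. Following work of Bukh~\cite{Bukh} on sets, Wu, Shamai and Verd\'u~\cite{WSV} proved a discrete inequality, which Makkuva and Wu~\cite{MW} transferred to differential entropy. It gives
\begin{align}
H(aX+bY)-H(X+Y)\le C\log(|a|+|b|)\,(2\delta_++n\log2)\label{eq:WSV}
\end{align}
for coprime nonzero integers $a,b$ and an absolute constant $C$.

Neither result strengthens the EPI near its equality cases, because the term $n\log 2$ survives even when $\delta_+=0$. Taking tensor powers does not remove this term, since all the other terms grow at the same rate.

\subsection{The quantum inequality with a mutual information term: formulation}
Now let $X$ and $Y$ be systems of $n$ bosonic modes each, in a product state $\rho_X\otimes\rho_Y$. Throughout, input states have finite mean photon number and logarithms are natural. A beam splitter of transmissivity $0<\lambda<1$ has two outputs, whose quadratures are
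\begin{align*}
R^Z=\sqrt\lambda R^X+\sqrt{1-\lambda}R^Y\ ,\qquad R^W=\sqrt{1-\lambda}R^X-\sqrt\lambda R^Y\ .
\end{align*}
K\"onig and Smith~\cite{KS} showed that the von Neumann entropies satisfy
\begin{align}
\Delta:=S(Z)-\lambda S(X)-(1-\lambda)S(Y)\ge0\ .\tag{qEPI$'$}\label{eq:qepi}
\end{align}
They also proved an exponential form for $\lambda=1/2$. De Palma, Mari and Giovannetti~\cite{DMG} extended it to all $\lambda$, and De Palma and Trevisan~\cite{DT18} removed the smoothness assumptions. A recent preprint~\cite{EPnI} proves the stronger entropy photon-number inequality conjectured in~\cite{GES}. Thermal states saturate that inequality, so no better bound can be written in terms of $n$, $\lambda$ and the input entropies. When $S(X)=S(Y)$, all of these results reduce to $\Delta\ge0$.

A further improvement must therefore involve another quantity. The beam splitter itself supplies one, namely the mutual information of its outputs,
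\begin{align*}
I(Z:W)=S(Z)+S(W)-S(X)-S(Y)\ .
\end{align*}
By the quantum Darmois--Skitovich theorem (see~\cite{Cuesta}), it vanishes only for Gaussian inputs with equal covariance matrices. Let $\kappa(\lambda)$ be the largest constant such that
\begin{align}
S(Z)\ge\lambda S(X)+(1-\lambda)S(Y)+\kappa(\lambda)\,I(Z:W)\tag{qEPI$^+$}\label{eq:plus}
\end{align}
holds for every $n$ and every pair of inputs. Pure inputs satisfy $\Delta=I(Z:W)/2$ for all $\lambda$, so one might expect $\kappa$ to be a positive continuous function.

We find instead that $\kappa$ depends on the arithmetic of $\lambda$. Write
\begin{align*}
\mu=\min\{\lambda,1-\lambda\}\ ,\qquad h(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)\ .
\end{align*}
Our main result (Theorem~\ref{thm:main}) is that, for an absolute constant $c>0$,
\begin{align}
\frac{c\,\mu^2}{\log q}\le\kappa(\lambda)&\le\frac{h(\lambda)}{2\log q}&&\text{if $\lambda=p/q$ in lowest terms,}\label{eq:rational}\\
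\kappa(\lambda)&=0&&\text{if $\lambda$ is irrational.}\label{eq:irrational}
\end{align}
These bounds determine $\kappa$ up to a constant factor on each compact subinterval of $(0,1)$. Like Thomae's function, $\kappa$ is continuous at the irrationals and discontinuous at the rationals. For the balanced beam splitter we obtain the explicit inequality
\begin{align}
S(Z)\ge\tfrac12S(X)+\tfrac12S(Y)+\tfrac15I(Z:W)\ .\label{eq:balanced}
\end{align}

It takes a great deal of energy to observe~\eqref{eq:irrational}. For fixed $\lambda$, one-mode inputs with $\Delta\le1$ and total mean photon number at most $E$ satisfy $I(Z:W)=O(\log E)$ as $E\to\infty$. This order is attained for almost every $\lambda$ (Theorem~\ref{thm:energy}).

The lower bounds in~\eqref{eq:rational} and~\eqref{eq:balanced} also hold for random vectors with finite variances and entropies. In particular,~\eqref{eq:KM} has the dimension-free companion $\delta_-\le4\delta_+$. To our knowledge, these classical statements are new as well.

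Earlier work on near-equality mostly measures a distance to Gaussians. For the classical EPI, see~\cite{CFP,EM} for log-concave laws and~\cite{EGK} for a qualitative result in general. In the quantum setting, Cuesta~\cite{Cuesta} starts from nearly independent outputs, and~\cite{Briet,Rad} give tests of Gaussianity for pure states that are uniform in $n$. Here we need a different implication, which leads from the entropy of a single output to the correlations between both. A discontinuity at rational coefficients is also known for the degrees of freedom of classical interference channels~\cite{EO,WSV}.

\subsection{The classical argument: where the dimension enters}
Inequalities such as~\eqref{eq:KM} and~\eqref{eq:WSV} are proved by taking independent copies of $X$ and $Y$ and applying submodularity of entropy to collections of linear combinations. Each collection spans a subspace of the space of coefficients. For identically distributed Gaussian inputs, a submodularity step is tight only if the two subspaces meet at right angles. Any other step loses a multiple of $n$. Building $a$ and $b$ from their binary digits takes about $\log(|a|+|b|)$ steps, which explains the form of~\eqref{eq:WSV}.

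To prove~\eqref{eq:plus}, we have to carry out this arithmetic in a comparable number of steps, each of which is tight for Gaussians.

\subsection{The quantum inequality: proof elements}
\begin{enumerate}[(i)]
\item {\bf Deficits of subspaces.} We attach a deficit to each subspace of coefficients, in the spirit of Zamir and Feder~\cite{ZF}. Deficits are compared using strong subadditivity and two theorems of De Palma and Trevisan~\cite{DT18,DT21}. Both theorems grew out of the diffusion method of~\cite{KS}.
\item {\bf Two copies.} Two copies of $X$ can be paired with two copies of $Y$ in two ways. Comparing the pairings shows that $\Delta$ controls the correlations created when either input is mixed with a copy of itself. Rotating two copies is a device of Lieb~\cite{Lieb}, Carlen~\cite{Carlen}, and Geng and Nair~\cite{GN}. Pairing four variables in different ways is central to~\cite{GGMT}.
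\item {\bf Nearly orthogonal arithmetic.} We encode a ratio $a:b$ by $O(\log(|a|+|b|))$ linear equations with bounded integer coefficients and nearly orthogonal normals. The normals, together with their pairwise sums and differences, can be weighted to form an exact tight frame. This is what removes the term proportional to $n$.
\item {\bf Lattices of coherent states.} For the upper bounds, we place the inputs on lattices which the beam splitter aligns at $Z$. The output $W$ then reveals the lattice index of $Z$ modulo $q$ if $\lambda=p/q$, and reveals it completely if $\lambda$ is irrational. Similar classical combs appear in~\cite{MW,EGK}.
\end{enumerate}

\section{Basic definitions}
\subsection{Subsystems and their deficits}
Let $A_1,\ldots,A_N$ be $n$-mode systems in a product state, with quadrature vectors $R^{1},\ldots,R^{N}$. For each real orthogonal $N\times N$ matrix $O$, there is a Gaussian unitary which implements $R^i\mapsto\sum_jO_{ij}R^j$ and conserves the total photon number.

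Given a subspace $V\subseteq\R^N$ of dimension $k$, choose $O$ so that its first $k$ rows span $V$. Apply the unitary and keep the first $k$ systems. Their entropy $S(V)$ is finite and does not depend on the choice of $O$. Orthogonal subspaces correspond to distinct tensor factors. With $P_V$ the orthogonal projection onto $V$, define
\begin{align}
d(V)=S(V)-\sum_{i=1}^N(P_V)_{ii}\,S(A_i)\ ,\qquad d^*(V)=d(V^\perp)\ .\label{eq:defd}
\end{align}
For a nonzero vector $v$, we write $d(v)$ and $d^*(v)$ for the values on the line $\R v$.

The deficit $d$ vanishes on coordinate subspaces, including $\{0\}$ and $\R^N$. By independence, it is additive over subspaces supported on disjoint sets of coordinates. Hence $d(v)$ and $d^*(v)$ do not change if we add or delete systems on which $v$ vanishes. For two systems,
\begin{align}
d^*(a,b)=d(b,-a)\ .\label{eq:plane}
\end{align}
If $(A_1,A_2)=(X,Y)$, $u=(\sqrt\lambda,\sqrt{1-\lambda})$ and $u^\perp=(\sqrt{1-\lambda},-\sqrt\lambda)$, then
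\begin{align}
\Delta=d(u)\ ,\qquad I(Z:W)=d(u)+d(u^\perp)\ .\label{eq:split}
\end{align}
Our task is thus to compare $d(u^\perp)$ with $d(u)$.

\subsection{Three known entropy inequalities}\label{sec:known}
The first is strong subadditivity~\cite{LR}. If $P_V$ and $P_{V'}$ commute, then $P_{V\cap V'}+P_{V+V'}=P_V+P_{V'}$. The terms linear in $S(A_i)$ therefore cancel, and
\begin{align}
d(V\cap V')+d(V+V')\le d(V)+d(V')\ .\label{eq:ssa}
\end{align}

The second is the conditional EPI~\cite[Theorem 6]{DT18}, of which we need the linear form. Let $AM_1$ be independent of $BM_2$, where $A,B$ are $n$-mode systems of finite energy and $M_1,M_2$ have finite entropy. If $R^C=\sqrt tR^A\pm\sqrt{1-t}R^B$ with $0\le t\le1$, then
\begin{align}
S(C|M_1M_2)\ge tS(A|M_1)+(1-t)S(B|M_2)\ .\label{eq:cepi}
\end{align}
The sign is immaterial, since it can be changed by a unitary on $B$.

The third is the generalized strong subadditivity of~\cite[Theorems 1 and 4]{DT21}, which extends a result of Berta, Sutter and Walter~\cite{BSW} to quantum memories. Let $U\subsetneq V_j\subseteq T$ be subspaces and let $c_j\ge0$. Then
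\begin{align}
\sum_jc_j(P_{V_j}-P_U)=P_T-P_U\quad\Longrightarrow\quad d(T)-d(U)\le\sum_jc_j\big(d(V_j)-d(U)\big)\ .\label{eq:bl}
\end{align}
In the notation of~\cite{DT21}, the system is $T\cap U^\perp$, the memory is $U$, and $B_j$ selects the quadratures of $V_j\cap U^\perp$. Since $B_jB_j^T=I$ and $\sum_jc_jB_j^TB_j=I$, the Brascamp--Lieb constant is zero. This gives~\eqref{eq:bl} with $S$ in place of $d$, and the linear terms again cancel.

\section{Inequalities for deficits}\label{sec:deficits}
We begin with two forms of~\eqref{eq:bl} for tight frames.

\begin{lemma}[Frames]\label{lem:frame}
Suppose that $P_L=\sum_jc_jw_jw_j^T$, where $c_j\ge0$ and the $w_j\in L$ are nonzero. Then
\begin{align*}
d(L)\le(\dim L)\max_jd(w_j)\ ,\qquad d^*(L)\le(\dim L)\max_jd^*(w_j)\ .
\end{align*}
\end{lemma}
\begin{proof}
Rescale so that $|w_j|=1$. Taking traces gives $\sum_jc_j=\ell:=\dim L$. The first claim follows from~\eqref{eq:bl} with $U=\{0\}$ and $T=L$.

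The second claim is trivial if $\ell=1$. Otherwise,
\begin{align*}
\sum_j\frac{c_j}{\ell-1}\big(P_{w_j^\perp}-P_{L^\perp}\big)=\frac{\ell P_L-P_L}{\ell-1}=I-P_{L^\perp}\ .
\end{align*}
Applying~\eqref{eq:bl} with $U=L^\perp$ and $T=\R^N$ gives
\begin{align*}
-(\ell-1)d^*(L)\le\sum_jc_jd^*(w_j)-\ell\,d^*(L)\ ,
\end{align*}
that is, $d^*(L)\le\sum_jc_jd^*(w_j)$.
\end{proof}

The next two lemmas compare a vector with its restrictions to subsets of coordinates.

\begin{lemma}[Blocks]\label{lem:block}
Let $v=v_1+\cdots+v_k$, where the $v_j$ are nonzero and have disjoint supports. Then
\begin{align*}
|v|^2d(v)\ge\sum_j|v_j|^2d(v_j)\ ,\qquad|v|^2d^*(v)\ge\sum_j|v_j|^2d^*(v_j)\ .
\end{align*}
Moreover, $d$ and $d^*$ are nonnegative on vectors, so any terms on the right may be dropped.
\end{lemma}
\begin{proof}
By induction it suffices to treat $v=\sqrt t\,f_1+\sqrt{1-t}\,f_2$, where $f_1,f_2$ are unit vectors in complementary coordinate subspaces $E_1,E_2$. The subsystems of $f_1$ and $f_2$ are independent. The claim for $d$ is then~\eqref{eq:cepi} without memories.

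For $d^*$, let $M_j=E_j\cap f_j^\perp$ and $w=\sqrt{1-t}\,f_1-\sqrt t\,f_2$. Then $v^\perp=\R w\oplus M_1\oplus M_2$, and~\eqref{eq:cepi} gives
\begin{align*}
S(v^\perp)-S(M_1)-S(M_2)\ge(1-t)\big(S(E_1)-S(M_1)\big)+t\big(S(E_2)-S(M_2)\big)\ .
\end{align*}
The matrices $ww^T$ and $(1-t)f_1f_1^T+tf_2f_2^T$ have the same diagonal, so we may replace $S$ by $d$. Since $d(E_j)=0$ and $d(M_j)=d^*(f_j)$, we obtain $d^*(v)\ge t\,d^*(f_1)+(1-t)d^*(f_2)$.

Nonnegativity follows by splitting $v$ into single coordinates.
\end{proof}

\begin{lemma}[Pairs]\label{lem:pair}
Let $v$ have $s\ge2$ nonzero entries. Then
\begin{align*}
d(v)\le(s-1)\max d(v')\ ,\qquad d^*(v)\le(s-1)\max d^*(v')\ ,
\end{align*}
where $v'$ ranges over the restrictions of $v$ to two coordinates of its support.
\end{lemma}
\begin{proof}
We may assume that $N=s$ and $|v|=1$. The vectors $w_{ij}=v_je_i-v_ie_j$ satisfy $\sum_{i<j}w_{ij}w_{ij}^T=I-vv^T$. Apply Lemma~\ref{lem:frame} to $L=v^\perp$ and use~\eqref{eq:plane}.
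\end{proof}

Lemma~\ref{lem:frame} requires an exact resolution of $P_L$. The following observation allows us to start from an approximate one. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum. This norm is submultiplicative.

\begin{lemma}[Nearly orthonormal bases]\label{lem:near}
Let $w_1,\ldots,w_k$ span $L$, and suppose that their Gram matrix satisfies $\|G-I\|_\infty\le1/2$. Then $d(L)\le k\max d(w)$, where $w$ ranges over the vectors $w_i$ and $w_i\pm w_j$ with $i<j$.
\end{lemma}
\begin{proof}
By the Neumann series, $G$ is invertible and $G^{-1}=I+F$, where $F$ is symmetric and $\|F\|_\infty\le1$. In particular, the $w_i$ are linearly independent. Choose $s_{ij}=\pm1$ with $F_{ij}=s_{ij}|F_{ij}|$. Then
\begin{align*}
P_L&=\sum_{i,j}(G^{-1})_{ij}w_iw_j^T\\
&=\sum_i\Big(1+F_{ii}-\sum_{j\ne i}|F_{ij}|\Big)w_iw_i^T+\sum_{i<j}|F_{ij}|\,(w_i+s_{ij}w_j)(w_i+s_{ij}w_j)^T\ .
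\end{align*}
All coefficients are nonnegative, so Lemma~\ref{lem:frame} applies.
\end{proof}

\section{Two copies of the beam splitter}
Consider independent systems $X_1,X_2,Y_1,Y_2$ in the states $\rho_X,\rho_X,\rho_Y,\rho_Y$. Identify $\R^4$ with $\R^2\otimes\R^2$, where the first factor chooses between $X$ and $Y$ and the second chooses the copy.

For nonzero $v\in\R^2$, let $d_X(v)$ be its deficit on $(X_1,X_2)$, and put
\begin{align*}
\sigma_X=d_X(1,1)+d_X(1,-1)\ .
\end{align*}
This is the mutual information created by a balanced beam splitter from two copies of $\rho_X$. Define $d_Y$ and $\sigma_Y$ in the same way.

\begin{lemma}[Rotating the copies]\label{lem:rotate}
Let $v=(v_1,v_2)$ be a unit vector and let $v^\perp=(v_2,-v_1)$. Then
\begin{align}
d(u\otimes v)&\le2\Delta+\lambda d_X(v)+(1-\lambda)d_Y(v)\ ,\label{eq:rot1}\\
d^*(u^\perp\otimes v^\perp)&\le2\Delta+(1-\lambda)d_X(v)+\lambda d_Y(v)\ .\label{eq:rot2}
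\end{align}
\end{lemma}
\begin{proof}
The planes $u\otimes\R^2$ and $\R^2\otimes v$ have commuting projections. Their deficits are $2\Delta$ and $d_X(v)+d_Y(v)$. They meet in the line through $u\otimes v$, and their sum is the orthogonal complement of $u^\perp\otimes v^\perp$. Hence~\eqref{eq:ssa} gives
\begin{align*}
d(u\otimes v)+d^*(u^\perp\otimes v^\perp)\le2\Delta+d_X(v)+d_Y(v)\ .
\end{align*}
Split each vector into its $X$ block and its $Y$ block. Lemma~\ref{lem:block} and~\eqref{eq:plane} give
\begin{align*}
d(u\otimes v)&\ge\lambda d_X(v)+(1-\lambda)d_Y(v)\ ,\\
d^*(u^\perp\otimes v^\perp)&\ge(1-\lambda)d_X(v)+\lambda d_Y(v)\ .
\end{align*}
Subtracting each of these from the previous inequality proves the claims.
\end{proof}

\begin{lemma}[Exchanging partners]\label{lem:exchange}
For every $0<\lambda<1$,
\begin{align*}
\lambda\sigma_X+(1-\lambda)\sigma_Y\le2\Delta/\mu\ .
\end{align*}
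\end{lemma}
\begin{proof}
Exchanging $(X,\lambda)$ with $(Y,1-\lambda)$ leaves the statement unchanged, so assume $\lambda\le1/2$. Let $x_1,x_2,y_1,y_2$ be the coordinate vectors, and set
\begin{align*}
x_\pm=\frac{x_1\pm x_2}{\sqrt2}\ ,\quad y_\pm=\frac{y_1\pm y_2}{\sqrt2}\ ,\quad z=\sqrt\lambda x_++\sqrt{1-\lambda}y_+\ ,\quad f_\pm=\sqrt\lambda x_-\pm\sqrt{1-\lambda}y_-\ .
\end{align*}
The plane $\spn(z,f_+)$ is spanned by $\sqrt\lambda x_1+\sqrt{1-\lambda}y_1$ and $\sqrt\lambda x_2+\sqrt{1-\lambda}y_2$. The plane $\spn(z,f_-)$ has the same description with $y_1$ and $y_2$ exchanged. Each therefore has deficit $2\Delta$. By~\eqref{eq:ssa}, the plane $\spn(z,x_-)$ has deficit at most $d(z)+d(x_-)$.

We apply~\eqref{eq:bl} to these three planes, with $U=\R z$ and $T=\spn(z,x_-,y_-)$. The hypothesis follows from the identity
\begin{align*}
\tfrac12f_+f_+^T+\tfrac12f_-f_-^T+(1-2\lambda)x_-x_-^T=(1-\lambda)(P_T-P_U)\ .
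\end{align*}
The conclusion is $(1-\lambda)(d(T)-d(z))\le2\Delta-d(z)+(1-2\lambda)d(x_-)$, or
\begin{align}
(1-\lambda)d(T)+\lambda d(z)\le2\Delta+(1-2\lambda)d(x_-)\ .\label{eq:exch}
\end{align}
The hyperplane $T$ has normal $\sqrt{1-\lambda}x_+-\sqrt\lambda y_+$. By Lemma~\ref{lem:block} and~\eqref{eq:plane},
\begin{align*}
d(T)\ge(1-\lambda)d(x_-)+\lambda d(y_-)\ ,\qquad d(z)\ge\lambda d(x_+)+(1-\lambda)d(y_+)\ .
\end{align*}
Insert these into~\eqref{eq:exch}. Since $(1-\lambda)^2-(1-2\lambda)=\lambda^2$, the result is $\lambda^2\sigma_X+\lambda(1-\lambda)\sigma_Y\le2\Delta$.
\end{proof}

\section{Integer combinations of identical inputs}\label{sec:integer}
In this section, all systems are independent copies of one $n$-mode state, and $\sigma=d(1,1)+d(1,-1)$. Deficits are now invariant under permutations of the coordinates. We first prove a crude bound, which will be applied only to vectors of bounded size.

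\begin{lemma}\label{lem:crude}
Let $v\ne0$ be an integer vector with at most $s$ nonzero entries, each of modulus at most $D$. Then $d(v)\le8sD\sigma$.
\end{lemma}
\begin{proof}
If a vector has $k$ nonzero entries, all equal to $\pm1$, then both $d$ and $d^*$ are at most $k\sigma$ on it. This is trivial for $k=1$ and follows from Lemma~\ref{lem:pair} otherwise.

Let $1\le a\le b\le D$ be integers and let $\epsilon=\pm1$. Let $f$ and $f'$ be the indicator vectors of disjoint sets of $a$ and $b$ coordinates, respectively. Put $V=(f-\epsilon f')^\perp$ and $V'=\spn(f,f')$. Since $V^\perp\subseteq V'$, their projections commute and their sum is the whole space. Their intersection is spanned by $w=bf+\epsilon af'$. By~\eqref{eq:ssa},
\begin{align*}
d(w)\le d^*(f-\epsilon f')+d(f)+d(f')\le2(a+b)\sigma\ .
\end{align*}
The vector $w$ contains $a$ disjoint blocks equal to $(b,\epsilon a)$. Together they carry the fraction
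\begin{align*}
\frac{a(a^2+b^2)}{ab^2+a^2b}\ge\frac12
\end{align*}
of $|w|^2$. Lemma~\ref{lem:block} now gives $d(b,\epsilon a)\le4(a+b)\sigma\le8D\sigma$. Up to order and overall sign, this covers every pair of nonzero entries of $v$. The claim follows from Lemma~\ref{lem:pair}.
\end{proof}

\begin{theorem}[Sums of dilates]\label{thm:dilates}
There is an absolute constant $C_0$ such that, for all nonzero integers $a,b$,
\begin{align*}
d(a,b)\le C_0\,\sigma\log(|a|+|b|)\ .
\end{align*}
\end{theorem}
\begin{proof}
By~\eqref{eq:plane}, it suffices to prove this bound for $d^*(a,b)$. Let $B=16$, and choose $m\ge1$ with $B^{2m-2}\le\max\{|a|,|b|\}<B^{2m}$. Expand in base $B^2$, allowing signed integer digits:
\begin{align*}
a=\sum_{j=0}^{m-1}\alpha_jB^{2(m-1-j)}\ ,\qquad b=\sum_{j=0}^{m-1}\beta_jB^{2(m-1-j)}\ ,\qquad|\alpha_j|,|\beta_j|\le B^2-1\ .
\end{align*}
Take $3m$ systems, and denote the coordinates of $\R^{3m}$ by $\xi_j,\eta_j,\zeta_j$ for $0\le j<m$. With the convention $\eta_m=\zeta_m=0$, consider the $3m-1$ equations
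\begin{align}
\begin{aligned}
\xi_j&=B^{-1}\xi_{j-1}&&(1\le j<m)\ ,\\
\eta_j&=B^{-1}\eta_{j+1}+\alpha_jB^{-3}\xi_j\qquad&&(0\le j<m)\ ,\\
\zeta_j&=B^{-1}\zeta_{j+1}+\beta_jB^{-3}\xi_j&&(0\le j<m)\ .
\end{aligned}\label{eq:ladder}
\end{align}
Their solutions form a line. The solution $v$ with $\xi_0=1$ has
\begin{align*}
\xi_j=B^{-j}\ ,\qquad\eta_j=B^{j-3}\sum_{i=j}^{m-1}\alpha_iB^{-2i}\ ,\qquad\zeta_j=B^{j-3}\sum_{i=j}^{m-1}\beta_iB^{-2i}\ .
\end{align*}
Thus $|\eta_j|,|\zeta_j|\le B^{-j-1}$, and $|v|^2\le2$. Moreover, $(\eta_0,\zeta_0)=B^{-2m-1}(a,b)$, and this block has squared length at least $B^{-6}$. Lemma~\ref{lem:block} gives
\begin{align}
d^*(a,b)\le2B^6\,d^*(v)\ .\label{eq:extract}
\end{align}

It remains to bound $d^*(v)=d(v^\perp)$. Write~\eqref{eq:ladder} as $(\Pi-\Gamma)v=0$, where $\Pi$ deletes the coordinate $\xi_0$ and $\Gamma$ contains the coefficients of the right-hand sides. The rows $w_i$ of $\Pi-\Gamma$ span $v^\perp$. Each entry of $\Gamma$ has modulus at most $1/B$. There are at most two nonzero entries in each row of $\Gamma$ and at most three in each column. As $\Pi\Pi^T=I$, the Gram matrix of the $w_i$ satisfies
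\begin{align*}
\|G-I\|_\infty\le\|\Gamma\Pi^T\|_\infty+\|\Pi\Gamma^T\|_\infty+\|\Gamma\Gamma^T\|_\infty\le\frac2B+\frac3B+\frac6{B^2}<\frac12\ .
\end{align*}
The vectors $B^3w_i$ and $B^3(w_i\pm w_j)$ are integer vectors with at most six nonzero entries, each of modulus at most $2B^3$. By Lemma~\ref{lem:crude}, their deficits are at most $96B^3\sigma$. Lemma~\ref{lem:near} therefore gives $d^*(v)\le288B^3m\sigma$.

Combining this with~\eqref{eq:extract} and $m\le2\log(|a|+|b|)$ proves the claim with $C_0=1152B^9$.
\end{proof}

\section{Lattices of coherent states}
For real $\alpha$, let $\ket\alpha$ be the one-mode coherent state of amplitude $\alpha$. For a real random variable $T$ with finite support, let $\rho[T]=\mathbb E\,\proj T$. In this section, $H$ denotes discrete Shannon entropy.

\begin{lemma}\label{lem:coherent}
Suppose that $T$ takes at most $k$ values, with mutual distances at least $r\ge2$. Put $\epsilon=e^{-r^2/2}$. Then
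\begin{align*}
H(T)-h(\epsilon)-\epsilon\log k\le S(\rho[T])\le H(T)\ .
\end{align*}
\end{lemma}
\begin{proof}
The upper bound holds for any mixture of pure states. For the lower bound, a suitably normalized homodyne measurement of $\ket\alpha$ has a normal outcome with mean $\alpha$ and variance $1/4$. Rounding to the nearest possible value recovers $T$ with error probability at most $\epsilon$. The claim follows from Fano's inequality and the Holevo bound.
\end{proof}

For $r\ge1$, let $\gamma_r\in(0,1]$ be the smallest nonzero value of $|k-\lambda j|$ over integers $k,j$ with $|j|\le r$.

\begin{theorem}[Lattice inputs]\label{thm:example}
For each $0<\lambda<1$, there is a sequence of pairs of one-mode inputs, indexed by $r$, with total mean photon number at most $r^4/(\mu\gamma_r^2)$ and the following properties as $r\to\infty$.
\begin{enumerate}[(i)]
\item $\Delta\to h(\lambda)/2$.
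\item If $\lambda$ is irrational, then $I(Z:W)=\frac12\log r+O(1)$.
\item If $\lambda=p/q$ in lowest terms, then $\liminf I(Z:W)\ge\log q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K$ and $L$ be independent binomial variables with success probability $1/2$, and with $\lfloor\lambda r\rfloor$ and $r-\lfloor\lambda r\rfloor$ trials, respectively. Set $s=r/\gamma_r$ and
\begin{align*}
\rho_X=\rho\big[sK/\sqrt\lambda\,\big]\ ,\qquad\rho_Y=\rho\big[sL/\sqrt{1-\lambda}\,\big]\ .
\end{align*}
The total mean photon number is at most $s^2r^2/\mu$, as claimed. A beam splitter maps products of coherent states to products of coherent states. Hence
\begin{align*}
\rho_Z=\rho\big[s(K+L)\big]\ ,\qquad\rho_W=\rho\big[sT/\sqrt{\lambda(1-\lambda)}\,\big]\ ,\qquad\text{where }T=K-\lambda(K+L)\ .
\end{align*}
Each of the four amplitudes takes at most $(r+1)^2$ values, with mutual distances at least $r$. By Lemma~\ref{lem:coherent}, the four von Neumann entropies equal $H(K)$, $H(L)$, $H(K+L)$ and $H(T)$ up to $o(1)$.

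A symmetric binomial variable with $j$ trials has entropy $\frac12\log(\pi ej/2)+o(1)$ as $j\to\infty$. Therefore
\begin{align*}
\Delta=\tfrac12\big(\log r-\lambda\log(\lambda r)-(1-\lambda)\log((1-\lambda)r)\big)+o(1)=\tfrac12h(\lambda)+o(1)\ ,
\end{align*}
which is (i). The pairs $(K,L)$ and $(K+L,T)$ determine each other, so
\begin{align*}
I(Z:W)=I(K+L:T)+o(1)\ .
\end{align*}
If $\lambda$ is irrational, then $T$ determines $K+L$. The mutual information on the right is then $H(K+L)$, which gives (ii).

If $\lambda=p/q$, then $qT\equiv-p(K+L)\pmod q$. Since $p$ is invertible modulo $q$, the residue of $K+L$ is a function of $T$ as well as of $K+L$. Its entropy is thus a lower bound on $I(K+L:T)$. The nontrivial Fourier coefficients of this residue have moduli $|\cos(\pi j/q)|^r$ for $0<j<q$, so its law tends to the uniform one. This gives (iii).
\end{proof}

\section{Entropy power inequalities with a mutual information term}
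We first treat the balanced beam splitter, for which two copies of each input suffice.

\begin{theorem}[Balanced beam splitter]\label{thm:balanced}
Let $\lambda=1/2$, and let $\rho_X,\rho_Y$ be independent $n$-mode inputs of finite mean photon number. Then $I(Z:W)\le5\Delta$.
\end{theorem}
\begin{proof}
Order the coordinates as $X_1,X_2,Y_1,Y_2$. For $v=(1,-1)/\sqrt2$, we have $u\otimes v=(1,-1,1,-1)/2$. Its blocks on $(X_1,Y_2)$ and $(X_2,Y_1)$ are both proportional to $u^\perp$. Lemma~\ref{lem:block} and~\eqref{eq:rot1} give
\begin{align*}
d(u^\perp)\le2\Delta+\tfrac12\big(d_X(1,-1)+d_Y(1,-1)\big)\ .
\end{align*}
For $v=(1,1)/\sqrt2$, we have $u^\perp\otimes v^\perp=(1,-1,-1,1)/2$. The same two blocks are now proportional to $u$, and $d^*(u)=d(u^\perp)$. Lemma~\ref{lem:block} and~\eqref{eq:rot2} give
\begin{align*}
d(u^\perp)\le2\Delta+\tfrac12\big(d_X(1,1)+d_Y(1,1)\big)\ .
\end{align*}
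Averaging and using Lemma~\ref{lem:exchange}, we get $d(u^\perp)\le2\Delta+(\sigma_X+\sigma_Y)/4\le4\Delta$. The claim follows from~\eqref{eq:split}.
\end{proof}

For general $\lambda$, the deficit at one beam splitter controls the deficit at every rationally related one.

\begin{theorem}[Comparison of beam splitters]\label{thm:compare}
Let $0<\lambda<1$, and let $\rho_X,\rho_Y$ be independent $n$-mode inputs of finite mean photon number. For all nonzero integers $a,b$, the deficit on $(X,Y)$ satisfies
\begin{align*}
d\big(a\sqrt\lambda,\,b\sqrt{1-\lambda}\big)\le C_1\,\mu^{-2}\log(|a|+|b|)\,\Delta\ ,
\end{align*}
where $C_1=2C_0+2$.
\end{theorem}
\begin{proof}
Let $v=(a,b)/\sqrt{a^2+b^2}$. The block of $u\otimes v$ on $(X_1,Y_2)$ is proportional to $(a\sqrt\lambda,b\sqrt{1-\lambda})$. Its squared length is $(\lambda a^2+(1-\lambda)b^2)/(a^2+b^2)\ge\mu$. By Lemma~\ref{lem:block},~\eqref{eq:rot1}, Theorem~\ref{thm:dilates} and Lemma~\ref{lem:exchange},
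\begin{align*}
\mu\,d\big(a\sqrt\lambda,b\sqrt{1-\lambda}\big)&\le2\Delta+\lambda d_X(a,b)+(1-\lambda)d_Y(a,b)\\
&\le2\Delta+C_0\log(|a|+|b|)\big(\lambda\sigma_X+(1-\lambda)\sigma_Y\big)\\
&\le2\Delta+2C_0\,\mu^{-1}\log(|a|+|b|)\,\Delta\ .
\end{align*}
Since $\mu^{-1}\log(|a|+|b|)\ge2\log2>1$, the claim follows.
\end{proof}

\begin{theorem}[The best coefficient]\label{thm:main}
Let $\kappa(\lambda)$ be the largest constant for which~\eqref{eq:plus} holds for all $n$ and all independent $n$-mode inputs of finite mean photon number. There is an absolute constant $c>0$ such that, for $\lambda=p/q\in(0,1)$ in lowest terms,
\begin{align*}
\frac{c\,\min\{\lambda,1-\lambda\}^2}{\log q}\le\kappa(\lambda)\le\frac{h(\lambda)}{2\log q}\ .
\end{align*}
If $\lambda\in(0,1)$ is irrational, then $\kappa(\lambda)=0$. In that case, no inequality $\Delta\ge\phi(I(Z:W))$ with $\lim_{x\to\infty}\phi(x)=\infty$ holds for all such inputs, even for $n=1$.
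\end{theorem}
\begin{proof}
For $\lambda=p/q$, take $(a,b)=(q-p,-p)$. Then $|a|+|b|=q$ and
\begin{align*}
\big(a\sqrt\lambda,\,b\sqrt{1-\lambda}\big)=q\sqrt{\lambda(1-\lambda)}\;u^\perp\ .
\end{align*}
By~\eqref{eq:split} and Theorem~\ref{thm:compare},
\begin{align*}
I(Z:W)=\Delta+d(u^\perp)\le(C_1+1)\,\mu^{-2}(\log q)\,\Delta\ .
\end{align*}
This is the lower bound, with $c=1/(C_1+1)$. The upper bound follows from parts (i) and (iii) of Theorem~\ref{thm:example}. The statements for irrational $\lambda$ follow from parts (i) and (ii).
\end{proof}

The proofs of Theorems~\ref{thm:balanced} and~\ref{thm:compare} use no entropy inequalities beyond those of Section~\ref{sec:known}. These also hold for independent random vectors with finite variances and finite differential entropies. Indeed,~\eqref{eq:ssa} is submodularity, while~\eqref{eq:cepi} and~\eqref{eq:bl} follow by applying the classical EPI and the entropic form of the geometric Brascamp--Lieb inequality~\cite{CC} to conditional laws. This proves the classical statements made in the introduction.

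Finally, rational approximation gives a bound for every $\lambda$ when the energy is limited.

\begin{theorem}[Bounded energy]\label{thm:energy}
\leavevmode
\begin{enumerate}[(i)]
\item Let $0<\lambda<1$, and consider independent $n$-mode inputs of total mean photon number at most $E$. If $\Delta=0$, then $I(Z:W)=0$. Otherwise, for an absolute constant $C$,
\begin{align*}
I(Z:W)\le C\mu^{-2}\,\Delta\,\log\frac{(n+E)(1+1/\Delta)}{\mu}\ .
\end{align*}
\item Suppose that there are $b,\tau>0$ with $|k-\lambda j|\ge bj^{-\tau}$ for all integers $k$ and $j\ge1$. (This holds for almost every $\lambda$, and for every algebraic irrational.) Then the supremum of $I(Z:W)$ over independent one-mode inputs with $\Delta\le1$ and total mean photon number at most $E$ is $\Theta(\log E)$ as $E\to\infty$, with constants depending on $\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $M=n+E$ and fix $0<t\le1$. Let $q=\lceil8M^5/(\mu t^4)\rceil$, and choose an integer $1\le p<q$ with $|\lambda-p/q|\le1/q$. The vector
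\begin{align*}
w=\tfrac1q\big((q-p)\sqrt\lambda,\,-p\sqrt{1-\lambda}\big)=\sqrt{\lambda(1-\lambda)}\,u^\perp+(\lambda-p/q)\,u
\end{align*}
makes an angle $\theta\le1/(q\mu)\le t^4/(8M^5)$ with $u^\perp$. The continuity estimate~\eqref{eq:cont} of the Appendix gives $d(u^\perp)\le d(w)+5t$. By Theorem~\ref{thm:compare},
\begin{align*}
I(Z:W)\le\Delta+C_1\mu^{-2}(\log q)\,\Delta+5t\ .
\end{align*}
If $\Delta=0$, let $t\to0$. Otherwise take $t=\min\{1,\Delta\}$. The quantity $x=M(1+1/\Delta)/\mu$ is at least $2$, and $q\le9x^5$. This proves (i).

The upper bound in (ii) follows from (i), since $\Delta\log(1+1/\Delta)\le1$. For the lower bound, the hypothesis gives $\gamma_r\ge\min\{1,br^{-\tau}\}$. For large $r$, the inputs of Theorem~\ref{thm:example} therefore have total mean photon number at most $r^{5+2\tau}$. They also have $\Delta\le1$, because $h(\lambda)/2<1$. Take $r=\lfloor E^{1/(5+2\tau)}\rfloor$ and use part (ii) of that theorem.
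\end{proof}

We have not optimized the constant $c$, for which the proof gives only $c\ge2^{-48}$. Two gaps remain. As $\mu\to0$, the numerators in~\eqref{eq:rational} are of different orders, namely $\mu^2$ and $\mu\log(1/\mu)$. For the balanced beam splitter, we have shown only that $1/5\le\kappa(1/2)\le1/2$.

\appendix[Continuity of the deficit in the angle]
Let $X,Y$ be independent $n$-mode systems of total mean photon number at most $E$, and put $M=n+E$. We show that if the unit vectors $w,w'\in\R^2$ make an angle $\theta$ with $0<\theta\le1/(8M)$, then
\begin{align}
|d(w)-d(w')|\le7M(2\theta M)^{1/4}\ .\label{eq:cont}
\end{align}

The states of the subsystems $w$ and $w'$ are the first marginals of two states $\omega$ and $e^{i\theta\hat K}\omega e^{-i\theta\hat K}$, where $\hat K$ generates the beam splitter. Let $a_j,b_j$ be the annihilation operators of the two systems. Up to sign, $\hat K$ is the number of photons in the modes $(a_j+ib_j)/\sqrt2$ minus the number in the modes $(a_j-ib_j)/\sqrt2$. Hence $|\hat K|$ is at most the total photon number. For a purification $\psi$ of $\omega$,
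\begin{align*}
\|(e^{i\theta\hat K}-1)\psi\|^2=2\langle\psi|\big(1-\cos\theta\hat K\big)|\psi\rangle\le2\theta\,\langle\psi|\,|\hat K|\,|\psi\rangle\le2\theta M\ .
\end{align*}
The two marginals are thus within trace distance $\epsilon=\sqrt{2\theta M}\le1/2$, and each has mean photon number at most $M$.

An $n$-mode state with mean photon number at most $x$ has entropy at most $ng(x/n)$, where
\begin{align*}
g(y)=\log(1+y)+y\log(1+1/y)\le2\sqrt y\ .
\end{align*}
Winter's continuity bound~\cite[Lemma 15]{Winter} for two states within trace distance $\epsilon$ and of energy at most $M$ reads
\begin{align*}
|S(w)-S(w')|\le2\epsilon\,n\,g\Big(\frac{M}{n\epsilon}\Big)+h(\epsilon)\ .
\end{align*}
The right-hand side is at most $4\sqrt{nM\epsilon}+2\sqrt\epsilon\le6M\sqrt\epsilon$.

The squared first coordinates of $w$ and $w'$ differ by at most $\theta$. The linear terms in~\eqref{eq:defd} therefore differ by at most
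\begin{align*}
\theta\,|S(X)-S(Y)|\le2\theta\sqrt{nE}\le\theta M\le M\sqrt\epsilon\ .
\end{align*}
Adding the two estimates gives~\eqref{eq:cont}.

\end{document}
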